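# Limits of learning spectral graph segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cour, Gogin and Shi learn graph weights by gradient descent on the distance between the Normalized Cut eigenvector and a labeled target. Their guarantees assume one training image and unconstrained weights. We show that, in the worst case, neither assumption can be dropped.

Suppose first that there is one image, and that the weights are a nonnegative mixture of arbitrarily many given Gaussian kernel matrices. It is then ∃ℝ-hard, hence NP-hard, to tell whether some mixture outputs the target exactly, or every mixture with a well defined output mislabels half of the nodes.

Suppose next that the weights on $n$ nodes are unconstrained, and that there are $O(n)$ images of at most five nodes. Exact fitting is then ∃ℝ-complete, and reaching a small constant mean error is NP-hard even when an exact fit exists. On training sets that can be fitted exactly, with repeated images allowed, the error can have exponentially many spurious local minima. Gradient flow can also converge at the rate $t^{-k/(k-1)}$, for any integer $k\ge2$. The limiting exponent 1 is optimal for trajectories that stay in a compact feasible set.

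## 1 INTRODUCTION

Spectral segmentation labels the nodes of a weighted graph by thresholding the second eigenvector of $WX=\lambda DX$, where $D$ is the degree matrix. Its appeal is computational: minimizing the Normalized Cut (Ncut) is NP-hard, while the eigenvector is easy to find [17]. Supervised learning runs this process backwards. We are given the desired segmentations, and we look for weights that produce them. This paper asks whether the backward problem is also easy.

Meila-Shi [14] and Bach-Jordan [5] gave the first learning algorithms. Cour-Gogin-Shi [8] minimized the error on the eigenvector itself, using its exact derivative. For one image and unconstrained weights they state two guarantees, with proofs in [9]. Apart from a degenerate value of the eigenvalue, every local minimum is global. Gradient flow converges exponentially unless it leaves every compact set of feasible weights. They also report exponential convergence in experiments with $O(n)$ images, and they apply the method to multiscale mixtures and shift-invariant weight tables. Later, Ionescu et al. [10] placed an Ncut layer in a deep network, and Lajugie et al. [11] dropped the degree normalization to make learning more tractable.

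Lower bounds are known for other models. Training neural networks is complete for the existential theory of the reals, ∃ℝ [2]. A single neuron can have exponentially many local minima [4]. Several spectral conditions on convex combinations of matrices are NP-hard to test [19]. We know of no earlier hardness result for learning Ncut weights.

We prove four worst-case results, all with $\pm1$ labels.

1. With one image and a mixture of kernels, it is ∃ℝ-hard to separate an exact fit from chance accuracy (Theorem 4.1).
2. With unconstrained or shift-invariant weights and $O(n)$ small images, exact fitting is ∃ℝ-complete, and approximate fitting is NP-hard (Theorem 4.2).
3. A training set that can be fitted exactly, with repeats allowed, can have $2^{\Omega(n)}$ local minima that mislabel nodes (Theorem 4.3).
4. Gradient flow can converge to a feasible exact fit at a polynomial rate arbitrarily close to $1/t$, and no slower (Theorem 4.4).

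Sec. 2 fixes the model. Sec. 3 shows how small images impose polynomial equations on the weights. Sec. 4 proves the four theorems.

## 2 PROBLEM SETUP

### 2.1 THE ENERGY

We use the model of [8]. Let $W$ be a real symmetric matrix on $n$ nodes. Negative entries and loops are allowed. An *image* $I=(F\,|\,B)$ is a pair of disjoint nonempty node sets. Its target is the unit vector $X^*(I)$ proportional to $\mathbf 1_F-\mathbf 1_B$.

Let $W(I)$ be the principal submatrix on $F\cup B$, and let $D(I)=\mathrm{diag}(W(I)\mathbf 1)$. Write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $W(I)X=\lambda D(I)X$, and $X_2$ for a unit eigenvector of $\lambda_2$.

We call $W$ *feasible* for $I$ if the degrees are positive, $\lambda_2$ is simple, and $X_2^TX^*\ne0$. We then choose the sign with $X_2^TX^*>0$ and put

$$\mathcal E(W,I)=\tfrac12\|X_2-X^*\|^2=1-X_2^TX^*<1.$$

For infeasible $W$ we put $\mathcal E(W,I)=1$.

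A *training set* is a list of images, with energy $\mathcal E(W)=\sum_I\mathcal E(W,I)$. The energy is invariant under positive scaling of $W$. It is real analytic on the open set of weights that are feasible for all images. We say that $W$ *fits* an image or a training set when the corresponding energy is 0. A training set is *realizable* if some $W$ fits it. Gradient flow means $\dot W=-\nabla\mathcal E$ in the coordinates $W_{uv}$, $u\le v$.

### 2.2 RESULTS WE USE

The class ∃ℝ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over $\mathbb R$. It contains NP. Realizability lies in ∃ℝ, also under linear constraints on $W$, since one can guess $W$ and an eigendecomposition for each image.

**(F1)** Given rational symmetric matrices $C_1,\dots,C_m$, it is ∃ℝ-hard to decide whether some $y$ has $y^TC_jy>0$ for all $j$. Indeed, this includes deciding whether points in the plane can have prescribed nonzero orientations on all triples [15, 18]; see also [13].

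**(F2)** It is ∃ℝ-hard to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a solution with all variables in $[1/2,2]$ [1, Theorem 7].

**(F3)** For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses [3].

**(F4)** Near a zero of a real analytic function $f$, we have $\|\nabla f\|\ge c|f|^\theta$ for some $c>0$ and $\theta<1$ [12].

## 3 ENCODING EQUATIONS IN THE GRAPH

Simulating addition and multiplication by small configurations is the usual route to ∃ℝ-hardness [15, 1]. Here we must also control approximate fits, because the energy could tend to 0 while some weights become negligible compared with others. We therefore work with limits from the start.

### 3.1 WHAT SMALL IMAGES FORCE

In this section all images have side sizes $1|1$, $2|2$ or $2|3$. A pair of nodes is *used* if it lies in some image. **For every used pair $uv$, we include the image $(u\,|\,v)$.** The used pairs will always form a connected graph. The energy depends only on the diagonal and the used pairs, which we call the *used entries*.

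Within an image, let $\mathrm{in}(v)$ be the weight from $v$ to its own side, loop included. Let $\mathrm{out}(v)$ be its weight to the other side, and let $d_v=\mathrm{in}(v)+\mathrm{out}(v)$. We call $W$ a *limit fit* if its used entries are the limit of a sequence of matrices whose energy tends to 0.

**Prop. 3.1 (Limit fits)** *A limit fit $W$ has the following properties.*

*(a) All diagonal entries have the same value $s$. Every used pair has $W_{uv}\ge0$ and $s+W_{uv}\ge0$.*

*(b) For each image with four or five nodes there is $\rho\in[0,1]$ such that*

$$\mathrm{out}(v)=\rho\,d_v\ \text{ for all } v,\qquad \sum_{v\in F}\mathrm{in}(v)=\sum_{v\in B}\mathrm{in}(v).\tag{1}$$

*For five nodes, $\rho<1$.*

*(c) In an image $(i,j\,|\,k,l)$, opposite edges have equal weights. If also $s=W_{ij}=0$, then all six edges have weight 0.*

*Proof.* We may assume that all terms of the sequence are feasible.

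(a) The image $(u\,|\,v)$ has eigenvectors $\mathbf 1$ and $(d_v,-d_u)$, with eigenvalues $1$ and $1-W_{uv}(1/d_u+1/d_v)$. The first eigenvector is orthogonal to the target. So feasibility forces $W_{uv}>0$, as well as $W_{uu}+W_{uv}>0$. As the energy tends to 0, we have $d_u/d_v\to1$. Hence $W_{uu}-W_{vv}=d_u-d_v\to0$, and connectivity gives (a).

(b) Consider an image with $q$ nodes. Along the sequence, $L=D(I)-W(I)$ is the Laplacian of a complete graph with positive edges. So the numbers $\mu_i=1-\lambda_i$ satisfy $0=\mu_1<\mu_2\le\cdots$. Each of the $q-1$ edges at $v$ exceeds $-W_{vv}$, which gives $L_{vv}/d_v<(q-1)/(q-2)$. Taking the trace of $D^{-1}L$,

$$(q-1)\mu_2\le\sum_v\frac{L_{vv}}{d_v}<\frac{q(q-1)}{q-2}.\tag{2}$$

Thus $\mu_2<2$ for $q=4$, and $\mu_2<5/3$ for $q=5$. Pass to a subsequence on which $\mu_2\to2\rho$.

The limit of $LX_2=\mu_2DX_2$ is the first part of (1). The limit of $\mathbf 1^TDX_2=0$ says that the two sides have equal total degree. Subtracting the total weight across the cut gives the second part.

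(c) Suppose first that $\rho=1$. Then (2) forces $L_{vv}/d_v\to3/2$ for each $v$, so $L_{vv}=-3s$ in the limit. By (a), all six edges equal $-s$, and both claims hold.

Now let $\rho<1$. The second part of (1) gives $W_{ij}=W_{kl}$, so the four values $\mathrm{in}(v)$ agree. Then the four values $\mathrm{out}(v)=\frac{\rho}{1-\rho}\mathrm{in}(v)$ agree. This means $W_{ik}=W_{jl}$ and $W_{il}=W_{jk}$. If $s=W_{ij}=0$, then $\mathrm{in}(v)$ and $\mathrm{out}(v)$ vanish for all $v$. ∎

We also need two converses, for zero diagonal. The image $(u\,|\,v)$ is fitted whenever $W_{uv}>0$. The image $(i,j\,|\,k,l)$ is fitted whenever opposite edges are equal, with $W_{ij}=h$ and the other two values $a,b$ in $(0,h)$. Indeed, its nontrivial eigenvalues are $h-a-b$, $a-h-b$ and $b-h-a$, each divided by $h+a+b$. The first is the largest, and it belongs to $X^*$.

### 3.2 TYING WEIGHTS TOGETHER

A *pattern* is a graph without isolated nodes whose edges carry symbols. We will force edges with the same symbol to have the same weight. Two special symbols, $w_1$ and $w_{27}$, are always present.

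For each symbol $\ell\ne w_{27}$, add to the pattern a *reference triangle* on new nodes, with edge symbols $\ell,w_1,w_{27}$. Call its first edge $e_\ell$. Let $e_{w_{27}}$ be the $w_{27}$ edge in the reference triangle of $w_1$.

For each edge $uv$ of the enlarged pattern, with symbol $\ell$, build a *chain* $z_1,\dots,z_{12}$ as follows.

1. Let $z_1z_2=e_\ell$, and let $z_3$ complete its reference triangle.
2. Let $z_4,\dots,z_{10}$ be new nodes, and let $z_{11}=u$, $z_{12}=v$.
3. For $t=1,\dots,9$, consider the nodes $z_t,\dots,z_{t+3}$. Give each of the three edges at $z_{t+3}$ the symbol of its opposite edge. Exactly one pair of opposite edges then carries $w_{27}$. Add the image whose two sides are these edges.

The edge $z_{t+2}z_{t+3}$ receives the symbol of $z_tz_{t+1}$, so $uv$ receives $\ell$, as it should. No other pair receives a symbol twice, because no new node is joined both to one of $z_1,z_2,z_3$ and to one of $z_{11},z_{12}$.

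**Prop. 3.2 (Tying)** *In a limit fit, every pattern or chain edge with symbol $\ell$ has weight $W(e_\ell)$. Conversely, take zero diagonal and give the symbols positive values, with $w_{27}$ strictly the largest. Then all chain images and two-node images are fitted.*

*Proof.* By Prop. 3.1(c) and induction on $t$, each chain edge has the weight of the edge of $z_1z_2z_3$ from which it inherited its symbol. In particular $W_{uv}=W(e_\ell)$ for every pattern edge. This includes all edges of the reference triangles, so the claim follows for the remaining chain edges. The converse is the observation after Prop. 3.1. ∎

From now on a symbol also denotes its weight.

### 3.3 ADDITION AND MULTIPLICATION

The *gadget* $\Gamma(g;a,b,c;p,q,r)$ is an image $(i,j\,|\,k_1,k_2,k_3)$ on new nodes, whose ten edges are placed in the pattern. The edge $ij$ carries $g$. The triangle edges opposite $k_1,k_2,k_3$ carry $a,b,c$. The two edges from $k_1$ to $i$ and $j$ carry $p$. Those from $k_2$ carry $q$, and those from $k_3$ carry $r$.

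**Prop. 3.3 (Five-node gadget)** *In a limit fit,*

$$g=a+b+c+s/2,\tag{3}$$

$$p(s+a+b)=r(s+b+c),\qquad q(s+a+b)=r(s+a+c),\tag{4}$$

*and $r>0$ implies $s+a+b>0$. Conversely, if $s=0$, then positive values satisfying (3), (4) and $2r\le a+b$ fit the gadget.*

*Proof.* Equation (3) is the second part of (1). Since $\rho<1$, we have $\mathrm{out}(v)=\kappa\,\mathrm{in}(v)$ with $\kappa=\rho/(1-\rho)\ge0$. Applied to $k_1,k_2,k_3$, this gives (4) and the positivity claim.

For the converse, put $\kappa=2r/(a+b)\in(0,1]$. Equations (3) and (4) give $\mathrm{out}(v)=\kappa\,\mathrm{in}(v)$ at all five nodes. So $X^*$ is an eigenvector, with eigenvalue $(1-\kappa)/(1+\kappa)\in[0,1)$. It remains to show that the three other nontrivial eigenvalues are negative.

Let $f\ne0$ be $D$-orthogonal to $\mathbf 1$ and $X^*$, and let $W_B$ be the matrix of the triangle. Then $f_i=-f_j$ and $\mathbf 1^TW_Bf_B=0$. The terms across the cut cancel, so

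$$f^TW(I)f=-2gf_i^2+f_B^TW_Bf_B.$$

The matrix $W_B$ has trace 0 and determinant $2abc>0$, so it has one positive and two negative eigenvalues. As $\mathbf 1^TW_B\mathbf 1>0$, it is negative definite on $\{f_B:\mathbf 1^TW_Bf_B=0\}$. Hence $f^TW(I)f<0$. ∎

Let $\Phi$ be a system of equations $x+y=z$ and $xy=z$, where $x,y,z$ are variables or the constants $0,1,2$. We build a training set $T(\Phi)$. Each $*$ below is a new symbol.

**Constants.** The symbol $w_k$ is meant to have value $k$. Include the gadgets

$$\Gamma(w_3;w_1,w_1,w_1;w_1,w_1,w_1),\qquad \Gamma(w_5;w_3,w_1,w_1;w_1,w_2,w_2),$$

$$\Gamma(w_5;w_1,w_2,w_2;*,*,w_1),\qquad \Gamma(w_9;w_3,w_3,w_3;w_1,w_1,w_1),$$

$$\Gamma(w_{27};w_9,w_9,w_9;w_1,w_1,w_1).$$

**Variables.** Each variable $x$ has a symbol $\hat x$, meant to have value $1+x$. Put $\hat0=w_1$, $\hat1=w_2$ and $\hat2=w_3$.

**Sums.** For $x+y=z$, take a new symbol $g$ and include

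$$\Gamma(g;\hat x,\hat y,w_1;*,*,w_1),\qquad\Gamma(g;\hat z,w_1,w_1;*,*,w_1).$$

**Products.** For $xy=z$, take new variables $t_1,t_2,t$. Encode the sums $x+x=t_1$, $t_1+y=t_2$ and $t_2+z=t$, and include

$$\Gamma(*;\hat y,w_1,\hat t;\hat x,*,w_1).$$

Finally, add the reference triangles, the chains and the two-node images. The construction takes polynomial time, and the number of images is linear in the number of nodes.

For a solution $\mathbf x$ of $\Phi$, let $W[\mathbf x]$ have zero diagonal and the intended symbol values. The symbols $g$ and $*$ are determined by (3) and (4). Unused entries are set to 1.

**Theorem 3.4 (Encoding)**

*(a) If $\mathbf x$ solves $\Phi$ with all variables in $[0,2]$, then $W[\mathbf x]$ fits $T(\Phi)$ and has positive off-diagonal entries.*

*(b) Every sequence with energy tending to 0 has a subsequence which, after positive rescaling, converges on the used entries to $W[\mathbf x]$ for a real solution $\mathbf x$ of $\Phi$.*

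*Both parts remain true if extra edges on new nodes, carrying existing symbols, are added to the pattern before the chains are built.*

*Proof.* (a) With the intended values, the sum gadgets ask for $g=3+x+y=3+z$. The product gadget asks for $(1+x)(2+y)=2+t$, that is, $t=2x+y+xy$. These identities hold, and the gadgets for the constants satisfy (3) and (4) by substitution. Every gadget has $2r\le a+b$. All values are positive, and all except $w_{27}$ are at most 13. Now apply Props. 3.2 and 3.3.

(b) Rescale each term so that its largest used entry has absolute value 1, and pass to a convergent subsequence. The limit is a nonzero limit fit. By (3), the first three gadgets give

$$w_3=3w_1+s/2,\qquad w_5=5w_1+s,\qquad w_2=2w_1+s/4.$$

For the second gadget, (4) reads $w_1(s+w_3+w_1)=w_2(s+2w_1)$. After substitution this becomes

$$s(s+4w_1)=0.$$

Since $w_1\ge0$ and $s+w_1\ge0$, we get $s=0$. Hence $w_k=kw_1$ for each constant symbol.

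Every used pair lies in a chain image whose sides are $w_{27}$ edges. If $w_1=0$, Prop. 3.1(c) would therefore make all used entries vanish. So $w_1>0$, and we rescale to $w_1=1$.

The sum gadgets now give $x+y=z$. The product gadgets give $t=2x+y+xy$, and since also $t=2x+y+z$, we get $xy=z$. Every gadget has $r>0$, hence $a+b>0$. So (3) and (4) determine the remaining symbols.

Extra edges change neither argument. ∎

## 4 RESULTS

### 4.1 MULTISCALE WEIGHTS AND ONE IMAGE

The multiscale model of [8] is $W=\sum_r\alpha_rW_r$, where $W_r$ is the entrywise exponential of a negative multiple of a distance matrix. We fix the matrices $W_r$ and learn only $\alpha\ge0$, $\alpha\ne0$. A *Gaussian kernel matrix* has entries $\exp(-\|\phi_i-\phi_j\|^2)$ for some points $\phi_i$ of a Euclidean space.

**Theorem 4.1 (Exact fit or chance)** *Let the input be one image with equal sides and any number of rational Gaussian kernel matrices $W_r$. It is ∃ℝ-hard to distinguish the following cases.*

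*(i) Some mixture fits the image.*

*(ii) For every mixture with $\lambda_2$ simple, $X_2$ is orthogonal to $X^*$, and every thresholding of $X_2$ mislabels exactly half of the nodes.*

*In particular, deciding (i) is ∃ℝ-complete.*

The idea is to keep $X^*$ an eigenvector of every mixture. The difficulty then lies entirely in making its eigenvalue the second one. We use two standard tools: the lifting $y\mapsto yy^T$ of quadratic constraints, and the splitting of a doubled graph into even and odd parts, as in [6].

*Proof.* **Step 1: a matrix inequality.** Take an instance of (F1). Choose rational $\gamma_j\ge0$ with $P_j=C_j+\gamma_j\,\mathrm{Id}\succeq0$. Let $\theta=(y,U,z)\in\mathbb R^d$, where $U$ is a symmetric matrix and $z$ is a scalar. Define the affine functions

$$Q(\theta)=(-U)\oplus\begin{pmatrix}\mathrm{Id}&y\\y^T&z\end{pmatrix}\oplus\mathrm{diag}_j\big(\mathrm{tr}(P_jU)-\gamma_jz\big),\qquad v(\theta)=(y,0,\dots,0).$$

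The condition

$$Q+vv^T\succ0\tag{5}$$

says that $U\prec yy^T$, that $z>\|y\|^2$, and that $\mathrm{tr}(P_jU)>\gamma_jz$ for all $j$. It implies

$$y^TC_jy\ge\mathrm{tr}(P_jU)-\gamma_jz>0.$$

Conversely, a solution $y$ of (F1) can be scaled to be arbitrarily small. Taking $U=yy^T-\delta\,\mathrm{Id}$ and $z=\|y\|^2+\delta$, with $\delta>0$ small, gives solutions of (5) arbitrarily near $\theta=0$.

Let $\Sigma$ be the simplex whose vertices are the $d$ unit vectors and $(-1,\dots,-1)$. It contains 0 in its interior. So the instance is solvable exactly when (5) holds somewhere in $\Sigma$.

**Step 2: a matrix with positive entries.** Pad $v$ and $Q$ with a zero coordinate, indexed 0, to get $\bar v$ and $\bar Q$ of size $N\ge4$. Put

$$A(\theta)=\mathbf 1\mathbf 1^T+\varepsilon(\bar v\mathbf 1^T+\mathbf 1\bar v^T)-\varepsilon^2\bar Q.$$

Choose a rational $\varepsilon>0$, of polynomial bit length, so that $|A_{ij}-1|\le1/(1000N^2)$ on $\Sigma$. In the basis formed by $e_0$ and the vectors $e_i-e_0$, the quadratic form $A$ has matrix

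$$\begin{pmatrix}1&\varepsilon v^T\\\varepsilon v&-\varepsilon^2Q\end{pmatrix}.$$

Taking the Schur complement shows that

$$A\ \text{ is congruent to }\ (1)\oplus\big(-(Q+vv^T)\big).\tag{6}$$

**Step 3: the kernels.** Let $\beta=1/(10N)$ and $c=2N+1-\beta$. Define

$$b_i=A_{ii}+2(A\mathbf 1)_i-c,\qquad \ell_i=\frac1{N-2}\Big(b_i-\frac{\sum_jb_j}{2N-2}\Big).$$

On $\Sigma$ we have $b_i\in[0.97\beta,1.03\beta]$. Since $N/(2N-2)\le2/3$, each $\ell_i$ is positive. Let $L$ be the Laplacian of the complete graph with edge weights $\ell_i+\ell_j$. Then $L_{ii}=(N-2)\ell_i+\sum_j\ell_j=b_i$. On $2N$ nodes, put

$$M=\begin{pmatrix}A-L&A+L\\A+L&A-L\end{pmatrix},\qquad W(\theta)=\frac{M+\mathrm{diag}(M\mathbf 1)}{c}.$$

The two blocks of nodes are the sides of the image. Let the $W_r$ be the values of $W(\theta)$ at the vertices of $\Sigma$. Since $W(\theta)$ is affine, the mixtures are exactly the positive multiples of the matrices $W(\theta)$, $\theta\in\Sigma$.

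By the choice of $b_i$, the diagonal entries of $W(\theta)$ equal 1. The off-diagonal entries of $M$ are within $1/(5N)$ of 1, so their logarithms are at most $1/(4N)$ in absolute value. Let $\Delta_{ij}=-\log W_{ij}$. For $f\perp\mathbf 1$,

$$f^T\Delta f\le(-\log c+\tfrac12)\|f\|^2\le0.$$

A symmetric matrix with zero diagonal and this property is a matrix of squared Euclidean distances [16]. So each $W_r$ is a Gaussian kernel matrix.

**Step 4: the spectrum.** The degree matrix is $D=2\,\mathrm{diag}(M\mathbf 1)/c$, so

$$W-\tfrac12D=M/c.$$

The eigenproblem splits into even vectors $(f,f)$, on which $M$ acts as $2A$, and odd vectors $(f,-f)$, on which it acts as $-2L$. We apply Sylvester's law of inertia to each part.

The odd part has the simple eigenvalue $1/2$, with eigenvector $X^*$. All its other eigenvalues are smaller. For the even part, (6) leaves three cases.

- If $Q+vv^T\succ0$, one even eigenvalue exceeds $1/2$ and the rest are below $1/2$. Then $\lambda_2$ is simple and $X_2=X^*$.
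- If $Q+vv^T$ is positive semidefinite and singular, then $\lambda_2=\lambda_3=1/2$.
- Otherwise $\lambda_2>1/2$, so $X_2$ is even. It is orthogonal to $X^*$. Any threshold gives the two copies of a node the same label, and so mislabels exactly one of them.

Thus solvable instances of (F1) give case (i), and unsolvable ones give case (ii). ∎

**The role of normalization.** Suppose that Ncut is replaced by the second smallest eigenvector of the Laplacian $\mathcal L=D-W$, with $W\ge0$ and $X^*\perp\mathbf 1$. The number $\mu=X^{*T}\mathcal LX^*$ is linear in $\alpha$. A fit then means that $\mathcal LX^*=\mu X^*$, that $\mu>0$, and that $\mathcal L-\mu\,\mathrm{Id}\succ0$ on $\{\mathbf 1,X^*\}^\perp$. These are convex constraints, as in the fastest mixing chain problem [7]. The nonconvexity behind Theorem 4.1 comes from normalizing by degrees that depend on $\alpha$.

### 4.2 UNCONSTRAINED AND SHIFT-INVARIANT WEIGHTS

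In the shift-invariant model of [8], nodes have positions and orientations. The weight of a pair is read from a learned table, indexed by the displacement and the two orientations. We put no bound on the displacement.

**Theorem 4.2 (Hardness with many images)** *Consider training sets on $n$ nodes with $m=O(n)$ images, each of at most five nodes.*

*(a) Realizability is ∃ℝ-complete. It is ∃ℝ-hard even to distinguish realizable sets from those with $\inf_W\mathcal E(W)>0$.*

*(b) For some constant $c>0$, it is NP-hard to distinguish realizable sets from those with $\mathcal E(W)\ge cm$ for all $W$.*

*Both parts also hold when $W$ must be nonnegative, have zero diagonal, or come from a shift-invariant table.*

*Proof.* (a) Take an instance of (F2), and write $x=1$ as $x+0=1$. Add the equation $h+h=1$. For each original variable $x$, add new variables $u,u',v,v'$ with

$$uu=u',\qquad h+u'=x,\qquad vv=v',\qquad x+v'=2.$$

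In every real solution of the resulting system $\Phi$, the original variables lie in $[1/2,2]$. Every solution of the instance extends to a solution of $\Phi$ in $[0,2]$. Now apply Theorem 3.4.

(b) Take a 3-CNF formula. Create disjoint shared edges $f_0$ and $f_x$, one for each Boolean variable $x$.

For a clause $C$, let $\Phi_C$ contain $xx=x$ and $x+\bar x=1$ for each of its variables. Add two product equations saying that the product of its three negated literals is 0. Build $T(\Phi_C)$ with extra pattern edges: $f_0$ carries $w_1$, and $f_x$ carries $\hat x$ for each variable of $C$. All other nodes of $T(\Phi_C)$ are private to $C$.

The training set is the concatenation of these sets, each of which has bounded size. They share only the weights of the edges $f_0,f_x$ and the loops at their ends. By Theorem 3.4(a), a satisfying assignment gives a fit.

Conversely, given any $W$, call $x$ true when $W(f_x)>\frac32W(f_0)$. We claim that for some $\delta>0$, this assignment satisfies $C$ whenever $T(\Phi_C)$ has energy below $\delta$. Otherwise there is a sequence of matrices whose assignments violate $C$ and whose energy tends to 0. By Theorem 3.4(b), a rescaled subsequence has $W(f_0)\to1$ and $W(f_x)\to1+x$, for Boolean values $x$ that satisfy $C$. This is a contradiction.

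There are finitely many forms of clause, so $\delta$ can be taken to be an absolute constant. In the negative case of (F3), the energy is therefore at least $\delta\varepsilon_0$ times the number of clauses. This proves (b).

In both reductions, the positive instances have nonnegative fits with zero diagonal, and the lower bounds hold for all $W$. This covers the first two restrictions.

For the third, give all nodes the same orientation and place node $i$ at $(i+2ni^2,0)$. The displacement from $j$ to $i\ne j$ is $(i-j)(1+2n(i+j))$. Its residue modulo $2n$ determines $i-j$, and its value then determines $i+j$. So the tables produce exactly the symmetric matrices with constant diagonal. ∎

Theorem 4.2 concerns the energy of [8]. Unlike Theorem 4.1, it makes no claim about fitting only the thresholded labels.

### 4.3 LOCAL MINIMA

**Theorem 4.3 (Spurious local minima)** *There is $c>0$ such that, for infinitely many $n$, some realizable training set on $n$ nodes has the following properties. It consists of $O(n)$ images of at most five nodes, with repeats.*

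*(a) Its energy has at least $2^{cn}$ feasible local minima, at which the signs of $X_2$ mislabel distinct nonempty sets of images.*

*(b) Start gradient flow from independent weights, uniform on $[0,1]$. With probability at least $1-e^{-cn}$, the energy stays above $cn$ for as long as the flow is defined.*

*Proof.* Let $\Phi$ consist of $xx=x$ and $x+y=1$. Build $T=T(\Phi)$ with six extra pattern edges on new nodes $i,j,k,l$:

$$ij:\hat x,\qquad kl:w_2,\qquad ik,\ il:\hat y,\qquad jk,\ jl:w_1.$$

We ignore unused entries. By Theorem 3.4, $T$ has exactly two fits up to scale. Call them $W^1$, where $x=1$, and $W^0$, where $x=0$.

Consider the further image $J=(i,j\,|\,k,l)$. In $W^1$ its two sides are edges of weight 2 and its other edges have weight 1. So $W^1$ fits $J$.

In $W^0$, the triangle $ikl$ has weights 2, and $j$ is joined to it by weights 1. The eigenvalues are $1,-\frac15,-\frac25,-\frac25$, and

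$$X_2=(-1,5,-1,-1)/\sqrt{28},\qquad X_2^TX^*=3/\sqrt{28}.$$

So $W^0$ is feasible for $J$ and mislabels node $i$.

On the sphere centered at 0 through $W^0$, choose a small closed cap $K$ around $W^0$. We require that throughout $K$, the weights are feasible for $T$ and $J$, and that $X_{2,i}<0$ in $J$. Then $\mathcal E(W,J)\ge1/8$ on $K$. The only zero of the energy of $T$ in $K$ is $W^0$, so this energy has a positive minimum $m_0$ on $\partial K$.

Let $T'$ consist of $J$ and $R$ repeats of $T$, where $Rm_0>1$. It is fitted by $W^1$. Its energy is below 1 at $W^0$ and above 1 on $\partial K$, so its minimum over $K$ is attained in the interior. By scale invariance, this point is a local minimum in the full space. It mislabels $J$.

Let $\Omega$ be the open cone over the points of $K$ where $T'$ has energy below 1. Scale invariance gives $\langle\nabla\mathcal E,W\rangle=0$, so gradient flow preserves $\|W\|$. It also decreases the energy. Hence a trajectory that starts in $\Omega$ stays in $\Omega$. Since $W^0\ge0$, uniform random weights lie in $\Omega$ with some probability $p>0$.

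Now take $N$ copies of $T'$ on disjoint node sets, so that $n=\Theta(N)$. The energy and the flow separate over the copies. In each copy we may choose either $W^1$ or the spurious minimum, which gives the $2^N-1$ minima in (a). By Chernoff's bound, at least $pN/2$ copies start in $\Omega$, except with probability at most $e^{-pN/8}$. Each of these copies keeps energy at least $1/8$, which gives (b). ∎

One copy of $T'$ is already a counterexample with a bounded number of images. We have not determined the least number of images for which this can happen.

### 4.4 THE WORST RATE OF CONVERGENCE

For one image, the only alternative to exponential convergence in [8] is escape from every compact feasible set. With several images, convergence can be slow even though all degrees and the gaps around $\lambda_2$ stay bounded away from 0.

**Theorem 4.4 (The exponent 1 is sharp)**

*(a) For each integer $k\ge2$ there is a training set with $O(k)$ nodes and images, and a nonempty open set of initial weights, from which gradient flow converges to a fit and*

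$$\mathcal E(W(t))=\Theta\big(t^{-k/(k-1)}\big)\quad\text{as }t\to\infty.$$

*(b) For any training set, suppose that a trajectory stays in a compact feasible set and its energy tends to 0. Then $\mathcal E(W(t))=O(t^{-1-\delta})$ for some $\delta>0$.*

*Proof.* (a) **The training set.** Let $x_1=u$, and let $\Phi$ consist of $x_ju=x_{j+1}$ for $j<k$. Before building the chains, add the gadget

$$\Gamma_0=\Gamma(w_3;\hat x_k,w_1,w_1;w_1,w_1,w_1),$$

which asks for $u^k=0$.

Let $W[u]$ be the matrix of the solution $x_j=u^j$. It is analytic near $u=0$, and $W[0]$ fits every image. For small $u$ of either sign, $W[u]$ fits every image except possibly $\Gamma_0$. Indeed, the eigenvector equations hold identically in $u$, and the strict eigenvalue inequalities at $u=0$ persist.

**The energy near $W[0]$.** We again ignore unused entries. Put $\tau=W(e_{w_1})$ and $u=W(e_{\hat x_1})/\tau-1$. Let $\xi$ be the vector of all other used entries of $W/\tau-W[u]$. Then $(\xi,u,\tau)$ is an analytic chart near $W[0]$. We claim that, up to constant factors,

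$$\mathcal E\asymp\|\xi\|^2+u^{2k}.\tag{7}$$

For the upper bound, note that each residual $X_2-X^*$ is smooth. At $\xi=0$ all residuals vanish except that of $\Gamma_0$. That one is $O(|u|^k)$, because the weights of $\Gamma_0$ in $W[u]$ and $W[0]$ differ only on one edge, by $u^k$.

For the lower bound, each image has $X_2=X^*+O(\sqrt{\mathcal E})$. So the equality of the loops, and the identities (1) with $\rho=(1-\lambda_2)/2$, hold up to $O(\sqrt{\mathcal E})$. From these identities, Sec. 3 derives the values of all used entries in finitely many steps. Each step adds identities, multiplies by a bounded quantity, or divides by one of

$$1-\rho,\qquad s+4w_1,\qquad w_1,\qquad a+b.$$

These divisors are positive at $W[0]$. So the conclusions also hold up to $O(\sqrt{\mathcal E})$, which means $\xi=O(\sqrt{\mathcal E})$. Equation (3) for $\Gamma_0$ then gives $u^k=O(\sqrt{\mathcal E})$. This proves (7).

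By (7), the Hessian in $\xi$ is positive definite at $W[0]$. The energy does not depend on $\tau$. The Morse lemma with parameter $u$ therefore gives an analytic change of $\xi$ after which $\mathcal E=\|\xi\|^2+h(u)$, where $h(u)$ is the local minimum over $\xi$. By (7), $h(u)$ is $u^{2k}$ times a positive analytic function. After a change of $u$, we have exactly

$$\mathcal E=\|\xi\|^2+u^{2k}.$$

In the new coordinates $\zeta=(\xi,u,\tau)$, the flow is $\dot\zeta=-G(\zeta)\nabla\mathcal E$. On a small chart, $G$ is symmetric with eigenvalues in some interval $[g_0,g_1]$, where $g_0>0$. Below, $c$ and $C$ denote positive constants that may change from line to line.

**Upper bound on the energy.** In the chart, $\|\nabla\mathcal E\|\ge c\,\mathcal E^{1-1/(2k)}$. Therefore

$$\dot{\mathcal E}\le-c\,\mathcal E^{2-1/k},\qquad \|\dot\zeta\|\le-C\,\frac{d}{dt}\mathcal E^{1/(2k)}.$$

By the second inequality, a trajectory that starts close enough to $W[0]$ has small total length. It stays in the chart and converges. By the first, $\mathcal E=O(t^{-k/(k-1)})$, so the limit is a fit.

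**Lower bound on the energy.** Let $\Lambda=2kg_1/g_0$, and start close to $W[0]$ in the open region

$$u>0,\qquad\|\xi\|<\Lambda u^{2k-1}.$$

On the closure of this region, $|\dot u|\le g_1\|\nabla\mathcal E\|\le Cu^{2k-1}$. In particular, $u$ cannot reach 0 in finite time. At a boundary point with $\|\xi\|=\Lambda u^{2k-1}$ and $u>0$,

$$\frac d{dt}\|\xi\|\le-2g_0\|\xi\|+2kg_1u^{2k-1}=-2kg_1u^{2k-1},$$

whereas $\frac d{dt}(\Lambda u^{2k-1})=O(u^{4k-3})$. Since $4k-3>2k-1$, the flow points strictly into the region when the chart is small. So the trajectory never leaves the region.

Integrating $\dot u\ge-Cu^{2k-1}$ gives $u(t)\ge c(1+t)^{-1/(2k-2)}$. Hence

$$\mathcal E\ge u^{2k}\ge c(1+t)^{-k/(k-1)}.$$

(b) By (F4) and compactness, there is $\theta\in(1/2,1)$ such that $\|\nabla\mathcal E\|\ge c\,\mathcal E^\theta$ along the trajectory once the energy is small. Then $\dot{\mathcal E}\le-c^2\mathcal E^{2\theta}$, so $\mathcal E=O(t^{-1/(2\theta-1)})$. Finally, $1/(2\theta-1)>1$. ∎
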